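# Polynomial-size autoregressive networks reach the entropy per spin of mean-field pairwise spin glasses with symmetric disorder

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional probabilities of a pairwise spin system can be written exactly as a neural network with an exponentially wide hidden layer. This work proves that, for mean-field spin glasses at any positive temperature, that layer can be replaced by networks of bounded depth and polynomial size, with an arbitrarily small loss of log-likelihood per spin. The couplings are assumed independent, symmetric, sub-Gaussian and individually weak, with bounded total variance at each site. The fields are zero or centered Gaussian, and the interaction graph is otherwise arbitrary. For a random order of the spins, the disorder average of $D_{\rm KL}(P\|Q)$, where $P$ is the Boltzmann distribution and $Q$ the network, is at most $\varepsilon N$. For the Sherrington-Kirkpatrick model this holds in every fixed order, throughout the glass phase. The depth and the degree of the polynomial depend on $\varepsilon$ and on the temperature. The weights depend on the disorder, and only their existence is proved. The proof does not use the Parisi solution. It also shows that these systems have no first-order transition under random pinning.

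## I. Introduction

Autoregressive neural networks (ARNNs) give normalized probabilities and independent samples, which has made them a common tool in statistical physics. They are trained either by minimizing a variational free energy [1] or by maximizing the likelihood of equilibrium configurations [2]. Their performance on glassy systems is debated [3]. When a network fails, it is hard to tell whether the training failed or no small network can represent the target.

Biazzo [4] made the second question concrete. He wrote the exact ARNN of a pairwise Hamiltonian, whose first layer contains the couplings and whose hidden layer has exponential width. For the Sherrington-Kirkpatrick (SK) model he proposed a polynomial replacement, based on a heuristic replica computation, and tested it numerically. Whether an accurate polynomial replacement exists in the glass phase was left open.

There is a known mechanism that could prevent it. Ghio, Dandi, Krzakala and Zdeborová [5] argued that, in many mean-field models, revealing the spins one at a time drives the system through a first-order transition. Near this transition the conditional probabilities are believed to be computationally inaccessible.

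The closest rigorous results concern high temperature. Mei and Wu [6] approximated the posterior means of the SK model by residual networks at small inverse temperature $\beta$. Polynomial-time sampling is now known for all $\beta<1$ [7, 8]. For $\beta>1$, stable algorithms cannot sample [9], although near-ground states can be found efficiently [10, 11]. These results do not provide the conditional probabilities of the glass phase.

This work proves that polynomial networks approximate those probabilities, on typical configurations, at every positive temperature. The result holds on any graph with weak symmetric random couplings. The proof studies the best predictor of each spin among networks of a given depth. I show that these predictors obey the same cavity equations as the true conditional means. A concavity property then forces the two solutions to coincide.

Several ingredients have precedents. The choice of a depth at which predictors stop improving is the argument behind complexity-theoretic regularity and multicalibration [12, 13]. Lemma 2 is a computational version of the pinning lemma [14]. Lemma 4 combines the cavity method [15] with a decoding step in the spirit of Goldreich and Levin [16]. The concavity of Lemma 5 is known for an unbiased spin [17]. A related log-concavity of the field distribution appears, within the Parisi solution, in [11].

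I first describe the architecture and the models, and then state the results. The proofs are in the Supplementary Information (SI).

## II. Autoregressive architecture of the Boltzmann distribution of a spin glass

Absorb $\beta$ into the couplings and fields, and write

$$P(\mathbf x)=\frac1Z\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i h_ix_i\Big),\qquad \mathbf x\in\{-1,1\}^N,$$

with $J_{ji}=J_{ij}$ and $J_{ii}=0$. The quality of a distribution $Q$ is measured by

$$D_{\rm KL}(P\|Q)=\sum_{\mathbf x}P(\mathbf x)\log\frac{P(\mathbf x)}{Q(\mathbf x)}.$$

This is the excess of the maximum-likelihood loss over the entropy of $P$.

### A. The single variable conditional probability

Fix an order of the spins, and let $\sigma(a)=1/(1+e^{-a})$. The exact architecture of [4] is

$$P(x_i=1|\mathbf x_{<i})=\sigma\Big(2h_i+2\sum_{s<i}J_{is}x_s+\log\rho_i^+-\log\rho_i^-\Big),$$

where $\rho_i^\pm$ are sums over the $2^{N-i}$ configurations of the later spins. I keep the skip connection and replace these sums:

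$$Q(x_i=1|\mathbf x_{<i})=\sigma\Big(2h_i+2\sum_{s<i}J_{is}x_s+2\sum_{l>i}J_{il}\,f_{il}(\mathbf x_{<i})\Big).\tag{1}$$

Each $f_{il}$ is a network with output in $[-1,1]$. It estimates the spin $l$ in the system from which $i$ has been deleted.

### B. The hidden layers

A unit takes an affine combination of at most $w$ inputs or units of earlier layers. It then applies one of the functions

$$a,\qquad a^2,\qquad \tanh a,\qquad \operatorname{sech}a,\qquad \operatorname{clip}(a)=\max(-1,\min(1,a)).$$

The weights are real and may depend on $(J,h)$. A network with one output, depth $K$ and fan-in $w$ has $O(w^K)$ parameters.

## III. Models

### A. Spin glasses with weak couplings

Let $B\ge1$ and $0<\eta\le1$. A *$(B,\eta)$-model* has independent couplings and fields with the following properties.

- Each $J_{ij}$ is symmetrically distributed with variance $S_{ij}$, and $\mathbb E e^{\lambda J_{ij}}\le e^{B\lambda^2S_{ij}}$ for all real $\lambda$.
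- $S_{ij}\le\eta$ and $\sum_jS_{ij}\le B$.
- Each $h_i$ is centered Gaussian with variance at most $B$, possibly zero.

Let $d\ge1$ be the maximum degree of the graph $\{ij:S_{ij}>0\}$. All networks have fan-in

$$w=\lceil (d+4)/\eta\rceil .$$

The constant $B$ is arbitrary, so the temperature can be arbitrarily low.

### B. Examples

The zero-field SK model has $S_{ij}=\beta^2/N$. Its multi-species and bipartite versions are also included. So is the model with couplings $\pm\beta/\sqrt d$, with independent uniform signs, on any $d$-regular graph of large degree. No assumption is made on the cycles or the expansion of the graph.

## IV. Results

### A. The Boltzmann distribution

**Theorem 1.** *For every $B\ge1$ and $\varepsilon>0$ there are $K<\infty$ and $\eta>0$ such that every $(B,\eta)$-model satisfies*

$$\mathbb E\,\inf_Q D_{\rm KL}(P\|Q)\le\varepsilon N .$$

*The expectation is over the disorder and an independent uniformly random order of the spins. The infimum is over the architectures (1) in which all $f_{il}$ have depth at most $K$.*

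These ARNNs have $O_{B,\varepsilon}(Nd^{K+1})$ parameters.

- In the SK model all orders are equivalent by symmetry. For every $\beta$ and all large $N$, the bound therefore holds in the order $1,\dots,N$, with $O(N^{K+2})$ parameters.
- For the $\pm\beta/\sqrt d$ model on regular graphs of fixed degree $d\ge\beta^2/\eta$, the number of parameters is linear in $N$.

The direction of the divergence limits mode collapse. If $P(A)\ge p$, the data processing inequality gives $Q(A)\ge\exp[-(D_{\rm KL}(P\|Q)+\log2)/p]$.

### B. Random pinning

Draw $\mathbf x\sim P$ and independent uniform variables $U_j\in[0,1]$. Put $y^t_j=x_j\mathbf 1\{U_j\le t\}$, so that each spin is revealed with probability $t$. Let $\mathbf y_{-j}$ denote $\mathbf y$ with its $j$-th entry set to zero. Brackets $\langle\cdot\rangle$ denote the average over $\mathbf x$ and $U$ at fixed disorder.

Let $\mathcal N_k$ be the closure of the set of functions $\{0,\pm1\}^N\to[-1,1]$ computed by networks of depth at most $k$. Let $\mathcal N_\infty$ contain all such functions. Define the prediction errors

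$$e_j^k(t)=\min_{f\in\mathcal N_k}\big\langle (x_j-f(\mathbf y^t_{-j}))^2\big\rangle,\qquad e^k(t)=\frac1N\sum_j\mathbb E\,e^k_j(t).$$

Thus $e^\infty(t)$ is the error of the true conditional means.

**Theorem 2.** *Fix $B$, $t\in(0,1)$ and $0<u\le t/2$ with $t+2u<1$. Along any sequence of $(B,\eta)$-models with $\eta\to0$, and any sequence of depths $K\to\infty$,*

$$\limsup\,\big[e^K(t)-e^\infty(t+u)\big]\le C\,\frac ut,$$

*where $C$ depends only on $B$.*

Since $e^K(t)\ge e^\infty(t)\ge e^\infty(t+u)$, this has two consequences. Letting $u\to0$ gives

$$e^K(t)-e^\infty(t)\to0\qquad\text{for every }t\in(0,1).\tag{2}$$

Moreover, every subsequential limit of $e^\infty$ is locally Lipschitz on $(0,1)$. The overlap $1-e^\infty(t)$ of the pinned system therefore has no jump at any $t\in(0,1)$.

## V. Conclusions

For pairwise spin glasses with weak symmetric disorder, the exponential hidden layer of the exact ARNN is not needed to approach the entropy per spin. Replica symmetry breaking is no obstacle to this, and the pinning transition described in [5] does not occur.

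The theorem concerns representation. It gives no training algorithm, and the degree of the polynomial depends on the accuracy. It also gives no bound on $D_{\rm KL}(Q\|P)$, or on total variation or Wasserstein distances.

The proof uses the pairwise structure through the identity (11) below, and the symmetry of the fields through Lemma 5. Uniform fields, graphs of small degree and Potts variables remain open.

---

# Supplementary Information

## 1. Conventions

Throughout, $B$ is fixed, $\eta\to0$ and $K\to\infty$. Positive constants $C,c$ depend only on $B$. All $o(1)$ terms are uniform in the site. I set $\tau=\sqrt\eta$ and use the convention $\infty+n=\infty$.

**Operations on networks.** A linear combination of at most $w$ networks adds one layer. A product adds two, because $4ab=(a+b)^2-(a-b)^2$. Fixing inputs adds none. These operations are continuous, so they extend to closures. Each $\mathcal N_k$ is compact, so minimizers exist and can be chosen measurably.

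**Thinning.** For $s\le t$, the triple $(\mathbf x,\mathbf y^s,\mathbf y^t)$ has the law of $(\mathbf x,\theta\mathbf y^t,\mathbf y^t)$. Here $\theta$ is an independent vector of independent Bernoulli$(s/t)$ variables, acting entrywise. For fixed $\theta$, a network of $\theta\mathbf y^t$ is a network of $\mathbf y^t$ with the same depth. Hence $e^k_j(t)\in[0,1]$ is nonincreasing in $t$, as well as in $k$.

**Random depth and time.** Define

$$r_j=e_j^k(t)-e_j^{k+20}(t+\tau)\ge0 .$$

Call a random pair $(k,t)$ *admissible* if:

- $k$, $t$ and the disorder are independent;
- either $k=\infty$, or $k$ is uniform on $\{20,40,\dots,20\lfloor K/20\rfloor\}$;
- $t\in(0,1-\tau]$ has a density bounded by a constant $\Lambda$ that is fixed along the sequence.

From now on $\mathbb E$ includes the average over $(k,t)$. Telescoping in $k$ and in $t$ gives

$$\mathbb E\,r_j\le\lfloor K/20\rfloor^{-1}+\Lambda\tau=o(1).\tag{3}$$

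This holds for any law of the spins. In particular it holds for the system with one site deleted.

Let $f_j=f_j(\mathbf y^t_{-j})$ attain $e^k_j(t)$. Define the completed configuration and its residual by

$$F_j=y^t_j+\big(1-(y^t_j)^2\big)f_j,\qquad \xi_j=x_j-F_j=\mathbf 1\{U_j>t\}(x_j-f_j).$$

For a site $i$, put $(a,b)_i=\sum_jS_{ij}a_jb_j$ and $|a|_i^2=(a,a)_i$.

## 2. The residual is orthogonal to networks

**Lemma 1.** *Let $b=b(\mathbf y^t_{-j},\mathbf y^{t+\tau}_{-j})\in[-1,1]$ be a network of depth at most $k+19$, or a limit of such networks. If $k=\infty$, let it be any function with values in $[-1,1]$. Then $|\langle(x_j-f_j)b\rangle|\le\sqrt{r_j}$.*

*Proof.* Put $\lambda=\langle(x_j-f_j)b\rangle$. The predictor $\operatorname{clip}(f_j+\lambda b)$ has error at most $e_j^k(t)-\lambda^2$. For each thinning vector it belongs to $\mathcal N_{k+20}$ as a function of $\mathbf y^{t+\tau}_{-j}$. Its error is therefore at least $e_j^{k+20}(t+\tau)$. ∎

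A *test vector* is a vector $b(\mathbf y^t)$ with all entries in $\mathcal N_{k+10}$. Define

$$\delta_i=\sup_{b\ \text{test vector}}\big\langle(\xi,b)_i^2\big\rangle^{1/2}.$$

**Lemma 2.** *For any law of the spins,*

$$\delta_i^2\le C\Big(\sum_jS_{ij}\sqrt{r_j}+\sqrt{\eta/\tau}\Big).$$

*In particular, $\mathbb E\delta_i^2=o(1)$ for an admissible pair.*

*Proof.* Let $A=(\xi,b)_i$, so that $|A|\le2B$. The spins revealed between times $t$ and $t+\tau$ provide the estimate

$$A_j=\frac{1-t}{\tau}\sum_{l\ne j}S_{il}\,\xi_lb_l\,\mathbf 1\{t<U_l\le t+\tau\}.$$

Given $(\mathbf x,\mathbf y^t)$, the indicators of the unrevealed sites are independent, with mean $\tau/(1-t)$. Thus

$$\langle(A-A_j)^2\rangle\le4\eta^2+4B\eta/\tau .$$

The same bound holds for $\bar A_j=2B\operatorname{clip}(A_j/2B)$.

With $a_l=y_l^{t+\tau}-y_l^t$, one has $\xi_l\mathbf 1\{t<U_l\le t+\tau\}=a_l-a_l^2f_l$. On the event $U_j>t$, the function $b_j\bar A_j/2B$ is therefore a network of $(\mathbf y^t_{-j},\mathbf y^{t+\tau}_{-j})$ of depth at most $k+19$. This event is independent of $\mathbf x$ and of those inputs. Lemma 1 gives $|\langle\xi_jb_j\bar A_j\rangle|\le2B\sqrt{r_j}$.

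Insert both estimates in $\langle A^2\rangle=\sum_jS_{ij}\langle\xi_jb_jA\rangle$. The last assertion follows from (3). ∎

## 3. Cavity equations for the optimal networks

Fix a site $i$. A prime denotes the corresponding object for the Boltzmann distribution $P'$ with $i$ deleted. Thus $F'$ and $\xi'$ are functions chosen independently of $h_i$ and of the row $g=(J_{ij})_{j\ne i}$. They can also be evaluated on a sample of $P$. Put

$$\phi=h_i+g\cdot\mathbf x,\qquad W=\langle\cosh\phi\rangle'\ge1 .$$

Then

$$P(\mathbf x)=P'(\mathbf x_{-i})\,\frac{e^{x_i\phi}}{2W}.\tag{4}$$

For a fixed vector $v$ with entries in $[-2,2]$, the variables $g\cdot v$ and $h_i+g\cdot v$ are uniformly sub-Gaussian. Also $\mathbb E(g\cdot v)^4\le C|v|_i^4$. For any $Y\ge0$ that does not depend on $(x_i,U_i)$, Eq. (4) and the Cauchy-Schwarz inequality give

$$\mathbb E\langle Y\rangle=\mathbb E\big\langle Y\cosh\phi/W\big\rangle'\le C\big(\mathbb E\langle Y^2\rangle'\big)^{1/2}.\tag{5}$$

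**Lemma 3.** *For an admissible pair, $\mathbb E\langle|F-F'|_i^2\rangle=o(1)$.*

*Proof.* Put $a=F-F'=\xi'-\xi$ on the sites other than $i$. Then $|a|_i^2=(\xi',a)_i-(\xi,a)_i$.

The vector $a/2$ is a test vector for the full system, so $\langle|(\xi,a)_i|\rangle\le2\delta_i$.

For fixed disorder and each of the three values of $y_i^t$, it is also a test vector for the cavity system. Bound $|(\xi',a)_i|$ by its sum over these values. Equation (5) gives $\mathbb E\langle|(\xi',a)_i|\rangle\le C(\mathbb E\delta_i'^2)^{1/2}$. Now apply Lemma 2 to both systems. ∎

**Lemma 4.** *Let $X=h_i+g\cdot F'$ and $T=\tanh X$. For an admissible pair, $\mathbb E\langle(f_i-T)^2\rangle=o(1)$.*

*Proof.* With $b=(f_i-T)/2$,

$$\tfrac12\langle(f_i-T)^2\rangle=\langle(x_i-T)b\rangle-\langle(x_i-f_i)b\rangle .$$

The last term has absolute value at most $\sqrt{r_i}$, by Lemma 1. For the first term use (4) and the identity $\sinh\phi-\tanh X\cosh\phi=\sinh(\phi-X)/\cosh X$:

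$$\langle(x_i-T)b\rangle=\langle G\sinh\zeta\rangle',\qquad \zeta=g\cdot\xi',\qquad G=\frac{b\operatorname{sech}X}{W}.$$

For each $g$, the function $G$ belongs to $\mathcal N_{k+7}$. The difficulty is that its dependence on $g$ is arbitrary.

Write $g_j=\sqrt{S_{ij}}\,z_j$, where $j$ runs over the at most $d$ neighbors of $i$. Condition on $(k,t)$ and on all the disorder except $z$.

*Step 1: extracting a vector.* For fixed $\mathbf y$, take the Hoeffding decomposition $G=\sum_AG_A$ in the independent variables $z_j$. Its terms are orthogonal. The term $G_A$ depends only on $(z_j)_{j\in A}$ and has mean zero in each of these variables. Define

$$V_j=\sum_{A\ni j}\frac{G_A}{|A|},\qquad R_j=\mathbb E_{z_j}[z_jV_j].$$

Then $\sum_jV_j=G-\mathbb E_zG$ and $\mathbb E_{z_j}V_j=0$. With the Euclidean norm,

$$\mathbb E_z\|R\|^2\le\sum_j\mathbb E_zV_j^2\le1.\tag{6}$$

By symmetry $\mathbb E_z\sinh\zeta=0$, so $\mathbb E_z[G\sinh\zeta]=\sum_j\mathbb E_z[V_j\sinh\zeta]$. Put $\zeta_j=\zeta-g_j\xi'_j$. Taylor expansion gives, with errors measured in $L^2(z)$,

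$$\sinh\zeta=\sinh\zeta_j+g_j\xi'_j\cosh\zeta_j+O(S_{ij}),\qquad \cosh\zeta_j=\cosh\zeta+O(\sqrt{S_{ij}}).$$

The term $\sinh\zeta_j$ is orthogonal to $V_j$. By (6) and $\sum_jS_{ij}^2\le B\eta$,

$$\mathbb E_z[G\sinh\zeta]=\mathbb E_z\Big[\cosh\zeta\sum_j\sqrt{S_{ij}}\,\xi'_jR_j\Big]+O(\sqrt\eta).\tag{7}$$

*Step 2: the vector is close to a network.* Fix $z$ and $j$, and draw $\alpha$ uniformly from $[0,1]$. Obtain $\tilde z$ from $z$ by resampling $z_j$, and resampling each other coordinate independently with probability $1-\alpha$. Since $\int_0^1\alpha^{|A|-1}d\alpha=1/|A|$,

$$R_j(z,\mathbf y)=\mathbb E\big[\tilde z_j\,G(\tilde z,\mathbf y)\,\big|\,z\big].$$

The variable being averaged has second moment at most one. Some choice of $w$ samples therefore has an empirical mean $\tilde R_j(\mathbf y)$ with $\langle(R_j-\tilde R_j)^2\rangle'\le1/w$. Consequently $\langle\|R-\tilde R\|^2\rangle'\le d/w\le\eta$.

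For $M>0$, the entries $b^*_j=\operatorname{clip}\big(\tilde R_j/(M\sqrt{S_{ij}})\big)$ form a test vector for the cavity system. Moreover,

$$\Big|\sum_j\sqrt{S_{ij}}\,\xi'_jR_j\Big|\le M|(\xi',b^*)_i|+2\sqrt B\,\|R-\tilde R\|+2\Theta,$$

where $\Theta=\sum_j\sqrt{S_{ij}}\,|R_j|\,\mathbf 1\{|R_j|>M\sqrt{S_{ij}}\}$.

*Step 3: conclusion.* One has both $\Theta\le\|R\|^2/M$ and $\Theta\le\sqrt B\|R\|$. Hence $\Theta\le CM^{-1/2}\|R\|^{3/2}$, and by (6) its $L^{4/3}(z)$ norm is at most $CM^{-1/2}$. Hölder's inequality in (7) gives

$$\big|\mathbb E_z\langle G\sinh\zeta\rangle'\big|\le C\big(M\delta'_i+\sqrt\eta+M^{-1/2}\big).$$

Average over the remaining variables, apply Lemma 2, and then let $M\to\infty$. ∎

## 4. A concavity inequality

I use Prékopa's theorem [18]: integrating a log-concave function over some of its real variables gives a log-concave function of the others.

**Lemma 5.** *Let $(X_0,Z_1,\dots,Z_n)$ be a centered Gaussian vector. Let $Y_1,Y_2,Y_3$ be centered Gaussians with variances $\gamma_1,\gamma_2,\gamma_3$, independent of this vector and of each other. Put*

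$$X_p=X_0+Y_1+\dots+Y_p,\qquad T_p=\tanh X_p,\qquad \omega=\Big(\frac1n\sum_{a=1}^n\cosh Z_a\Big)^{-1}.$$

*Then*

$$\mathbb E\Big[\omega\cosh X_3\,\big(\gamma_1(T_2-T_1)^2-\gamma_2(T_1-T_0)^2\big)\Big]\le0.\tag{8}$$

*Proof.* Realize the $Y_p$ as successive increments of a Brownian motion $X(\gamma)$ started at $X_0$. Define

$$\Gamma(\gamma)=e^{-\gamma/2}\,\mathbb E\big[\omega\cosh X(\gamma)\tanh^2X(\gamma)\big].$$

Both $e^{-\gamma/2}\cosh X(\gamma)$ and $e^{-\gamma/2}\sinh X(\gamma)$ are martingales. Expanding the squares, the left side of (8) equals

$$e^{(\gamma_1+\gamma_2+\gamma_3)/2}\Big(\gamma_1[\Gamma(\gamma_1+\gamma_2)-\Gamma(\gamma_1)]-\gamma_2[\Gamma(\gamma_1)-\Gamma(0)]\Big).$$

It suffices to prove that $\Gamma$ is concave. The identities $\cosh\tanh^2=\cosh-\operatorname{sech}$ and $\operatorname{sech}''=\operatorname{sech}-2\operatorname{sech}^3$ give

$$\Gamma'(\gamma)=e^{-\gamma/2}\,\mathbb E\,\psi(\sqrt\gamma\,Y),\qquad \psi(s)=\mathbb E\big[\omega\operatorname{sech}^3(X_0+s)\big],$$

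where $Y$ is standard Gaussian.

Write $(X_0,Z_1,\dots,Z_n)$ as a linear image of a standard Gaussian vector. The function $\omega$ is even and log-concave in this vector, because the logarithm of a sum of exponentials is convex. The function $\operatorname{sech}^3$ is also even and log-concave. By Prékopa's theorem $\psi$ is even and log-concave, hence nonincreasing in $|s|$. So $\Gamma'$ is nonincreasing. ∎

The factor $\omega$ stands for the normalization $1/W$ in (4). It may encode an arbitrary hierarchy of states, but only its evenness and log-concavity are needed.

## 5. Proof of Theorem 2

Take $k$ uniform on $\{20,\dots,20\lfloor K/20\rfloor\}$ and $t_1$ uniform on $[t-u,t]$. Put $t_0=t_1/2$ and $t_2=t_1+2u$. For small $\eta$ the three pairs

$$(k,t_0),\qquad(k,t_1),\qquad(\infty,t_2)$$

are admissible. Label their objects by $p=0,1,2$. For a site $i$, define the cavity increments

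$$\Delta_1=F'^{(1)}-F'^{(0)},\qquad\Delta_2=F'^{(2)}-F'^{(1)},\qquad\Delta_3=\mathbf x-F'^{(2)}.$$

Put $\gamma_p=|\Delta_p|_i^2\le4B$ and $T_p=\tanh(h_i+g\cdot F'^{(p)})$. Their dependence on $i$ is left implicit.

**Step 1: the increments are nearly orthogonal.** Let $\mathbf x^1,\dots,\mathbf x^n$ be further independent samples of $P'$, with $n$ fixed.

For $q\le p$, the vector $F'^{(q)}$ is a test vector for the $p$-th pair once the thinning vector is fixed. Each $\mathbf x^a$ is one too, once its value is fixed. By Lemma 2, the products $(\xi'^{(p)},F'^{(q)})_i$ and $(\xi'^{(p)},\mathbf x^a)_i$ tend to zero in probability under the cavity law.

Now $\Delta_p=\xi'^{(p-1)}-\xi'^{(p)}$, with $\xi'^{(3)}=0$. Hence

$$(\Delta_p,F'^{(0)})_i\to0,\qquad(\Delta_p,\mathbf x^a)_i\to0,\qquad(\Delta_p,\Delta_q)_i\to0\quad(q<p)\tag{9}$$

in probability under that law.

**Step 2: an inequality at each site.** Let $\Psi=\gamma_1(T_2-T_1)^2-\gamma_2(T_1-T_0)^2$. I claim that

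$$\mathbb E\big[(1-t_1)\langle\Psi\rangle\big]\le o(1).\tag{10}$$

By (4), $\langle\Psi\rangle=\langle\Psi\cosh\phi/W\rangle'$. Replace $W$ by $W_n=\frac1n\sum_a\cosh(h_i+g\cdot\mathbf x^a)$. Since $W,W_n\ge1$ and $W-W_n$ has $L^2$ norm at most $C/\sqrt n$, this costs at most $C/\sqrt n$.

Condition on everything except $(h_i,g)$. The integrand is now that of (8), evaluated at the linear forms

$$X_0=h_i+g\cdot F'^{(0)},\qquad Y_p=g\cdot\Delta_p,\qquad Z_a=h_i+g\cdot\mathbf x^a .$$

Let $\Sigma$ be their covariance matrix. Each non-Gaussian summand has variance at most $4\eta$, and the exponential moments are uniformly bounded. By the Lindeberg-Feller theorem and uniform integrability, the conditional expectation is $\Phi_n(\Sigma)+o(1)$, uniformly. Here $\Phi_n(\Sigma)$ is the same expectation for a centered Gaussian vector with covariance $\Sigma$.

The function $\Phi_n$ is continuous on the compact set of covariance matrices with diagonal entries at most $4B$. By Lemma 5, it is nonpositive when each $Y_p$ is uncorrelated with all the other forms. These covariances are exactly the quantities in (9). The positive part of $\Phi_n(\Sigma)$ thus has expectation $o(1)$. Letting $n\to\infty$ after the limit proves (10).

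**Step 3: summing over the sites.** In the full system put

$$v_j=(F_j^{(1)}-F_j^{(0)})^2,\qquad D_j=(F_j^{(2)}-F_j^{(1)})^2 .$$

Since $S$ is symmetric,

$$\sum_i(SD)_i\,v_i=\sum_i(Sv)_i\,D_i.\tag{11}$$

By Lemma 3, $(Sv)_i-\gamma_1$ and $(SD)_i-\gamma_2$ tend to zero in $L^1$. Therefore

$$\frac1N\sum_i\mathbb E\langle\gamma_2v_i-\gamma_1D_i\rangle=o(1).\tag{12}$$

Neither $\gamma_p$ nor $f_i^{(p)}$ depends on $U_i$. Averaging over $U_i$ gives

$$\mathbb E_{U_i}v_i=(1-t_1)(f_i^{(1)}-f_i^{(0)})^2+(t_1-t_0)(x_i-f_i^{(0)})^2,$$

$$\mathbb E_{U_i}D_i\le(1-t_1)(f_i^{(2)}-f_i^{(1)})^2+8u .$$

Insert these in (12), replace $f_i^{(p)}$ by $T_p$ using Lemma 4, and apply (10). Since $t_1-t_0\ge t/4$,

$$\frac1N\sum_i\mathbb E\langle\gamma_2(x_i-T_0)^2\rangle\le\frac{128Bu}{t}+o(1).\tag{13}$$

**Step 4: conclusion.** Given the other spins, $x_i$ has variance $\operatorname{sech}^2\phi$. Under the cavity law, $\gamma_2$ is independent of $(h_i,g)$. Equation (4) and Jensen's inequality in these variables give

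$$\mathbb E\langle\gamma_2(x_i-T_0)^2\rangle\ge\mathbb E\Big\langle\frac{\gamma_2}{W\cosh\phi}\Big\rangle'\ge c\,\mathbb E\langle\gamma_2\rangle' .$$

On the other hand, by the Cauchy-Schwarz inequality in $(h_i,g)$,

$$\mathbb E\langle(T_2-T_1)^2\rangle\le\mathbb E\langle(g\cdot\Delta_2)^2\cosh\phi\rangle'\le C\,\mathbb E\langle\gamma_2\rangle' .$$

Together with (13) and Lemma 4, this yields

$$\frac1N\sum_i\mathbb E\langle(f_i^{(2)}-f_i^{(1)})^2\rangle\le C\frac ut+o(1).$$

Because $f_i^{(2)}$ is the true conditional mean, the left side is the average of $e^k(t_1)-e^\infty(t_2)$. Since $k\le K$, $t_1\le t$ and $t_2\ge t+u$, it is at least $e^K(t)-e^\infty(t+u)$. ∎

## 6. Proof of Theorem 1

It suffices to prove that the expected divergence is $o(N)$ along every sequence of models with $\eta\to0$ and $K\to\infty$. Indeed, a failure of the theorem would provide a counterexample for each choice $K=n$, $\eta=1/n$.

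Take $k$ uniform on $\{20,\dots,20\lfloor K/20\rfloor\}$ and $t$ uniform on $(0,1)$. Let $m_i$ be the conditional mean of $x_i$ given $\mathbf y^t_{-i}$. With probability tending to one, $k\ge\sqrt K$. Equation (2), monotonicity in $k$ and dominated convergence give

$$\frac1N\sum_i\mathbb E\langle(m_i-f_i)^2\rangle\to0 .$$

Let $X^{i}=h_i+g\cdot F'$ be the cavity field of Lemma 4 at the site $i$. The pair $(k,t)$ is admissible conditionally on $t\le1-\tau$, and the remaining times contribute $O(\tau)$. Hence

$$\frac1N\sum_i\mathbb E\langle(m_i-\tanh X^{i})^2\rangle\to0.\tag{14}$$

Now order the spins by increasing $U_i$. This order is uniformly random. Define the conditional probability that $x_i=1$ to be $\sigma(2X^{i})$, computed at $t=U_i$. The revealed spins are exactly those preceding $i$. So this conditional probability has the form (1), with $f_{il}=f'_l\in\mathcal N_K$. Elements of the closure $\mathcal N_K$ can be replaced by actual networks at arbitrarily small cost.

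The divergence between two spin distributions with means $m$ and $\tanh X$ is at most their $\chi^2$ divergence, which equals $(m-\tanh X)^2\cosh^2X$. Also, $\mathbb E\langle\cosh^4X^{i}\rangle\le C$ by (5). Given $U_i=t$, the other $U_j$ remain independent and uniform. The chain rule and the Cauchy-Schwarz inequality therefore give

$$\frac1N\,\mathbb E\,D_{\rm KL}(P\|Q)\le C\Big(\frac1N\sum_i\mathbb E\langle(m_i-\tanh X^{i})^2\rangle\Big)^{1/2}.$$

This tends to zero by (14). ∎
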